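# A Short Proof of Asymptotic Coverage for FAB-PPI

Claude

*Autonomous unpublished manuscript*

## Abstract

FAB-PPI (Cortinovis & Caron, 2025) sharpens prediction-powered confidence regions by placing a prior on the error of the predictor. Its main guarantee is asymptotic frequentist coverage under a Gaussian or a horseshoe prior. The existing proof treats the two priors separately and relies on earlier results about their spending functions. We give one short, self-contained proof for both. On the probability scale, the FAB acceptance region is a window of fixed length, and convexity locates this window by comparing the likelihood ratio at two points. Coverage then follows from Slutsky's lemma. The argument also applies when the bias of the predictor changes with the sample size.

## 1. Introduction

Machine learning predictions are often far cheaper than labels, but they may be biased. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) estimates this bias on a small labelled sample and corrects for it. When the bias is believed to be small, Cortinovis & Caron (2025) propose to exploit that belief through a *frequentist, assisted by Bayes* (FAB) confidence region. Their main theorem states that the resulting method, FAB-PPI, is asymptotically valid whether or not the belief is right.

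To fix notation, let $\mathcal L'_\theta$ be a subgradient of a convex loss and let $f$ be a predictor of $Y$ from $X$. The target $\theta^\star\in\mathbb R$ solves $\mathbb E[\mathcal L'_{\theta^\star}(X,Y)]=0$. Define the measure of fit and the *rectifier* by

$$
m_\theta=\mathbb E[\mathcal L'_\theta(X,f(X))],\qquad
\Delta_\theta=\mathbb E[\mathcal L'_\theta(X,Y)-\mathcal L'_\theta(X,f(X))],
$$

so that

$$
m_{\theta^\star}+\Delta_{\theta^\star}=0. \tag{1}
$$

FAB-PPI combines an ordinary confidence interval for $m_\theta$ with a FAB region for $\Delta_\theta$. The FAB region would be exact for a Gaussian estimator with known variance. Here the estimator is only asymptotically Gaussian, and the prior is scaled by an estimated standard error $\widehat\sigma_\theta$. The critical values of the underlying test therefore depend on $\Delta_\theta/\widehat\sigma_\theta$. This ratio is random, is not independent of the test statistic, and typically diverges.

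We show that one elementary fact controls these critical values: the slope of a chord of a convex function increases as the chord slides to the right. The resulting proof is:

- **Unified**, since the two priors differ only in the value of one limit, and the sign of the rectifier plays no role;
- **Elementary**, since it needs no convergence of random sets, implicit equations or special functions;
- **Self-contained**, since every property of the FAB test that it uses is derived here;
- **Slightly stronger**, since it gives the exact limiting coverage of the rectifier under both priors and lets the distribution vary with the sample size.

Section 2 describes the existing proof and credits the ideas we borrow. Section 3 defines the procedure, Section 4 states the theorem and explains the argument, and Section 5 records extensions. Sections S1 and S2 contain the complete proof.

## 2. Related Work

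PPI is due to Angelopoulos et al. (2023a), and its power-tuned form PPI++ to Angelopoulos et al. (2023b). Kilian et al. (2025) develop a sequential Bayes-assisted version, whose regions are different from those studied here.

The only proof of the coverage theorem that we know of is the original one (Cortinovis & Caron, 2025, Section S3.1). For the Gaussian prior, it starts from an implicit formula for the spending function, splits the confidence region into three pieces and builds an inner approximation. For the horseshoe, it imports from Cortinovis & Caron (2024) that the spending function is continuous, stays away from $0$ and $1$, and tends to $1/2$. It then proves almost sure Hausdorff convergence of the rescaled region, through a localisation step and a uniform convergence step. Both parts distinguish zero, positive and negative rectifiers. Of this argument, we keep only the closing union bound.

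FAB regions go back to Pratt (1961, 1963) and were named by Yu & Hoff (2018). Describing a test by the probability it leaves in one tail is the tail-function method of Puza & O'Neill (2006). For normal priors, Hoff (2022) identifies the one-sided limits of FAB $p$-values and proves asymptotic validity for asymptotically normal estimators.

The work closest to our lemmas is Cortinovis & Caron (2024). They use strict convexity of the log-likelihood ratio to show that acceptance regions are intervals with equal likelihood ratio at both ends. They also establish continuity of the spending function and its limits under heavy tails, while the Gaussian limit follows from Pratt's formula. We claim none of these facts as new. Our contribution is a short route to them, and from them to coverage. Passing to subsequences in a compactified parameter space is a standard device in uniform asymptotics (see Andrews et al., 2020).

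## 3. Background

Throughout, $\phi$ and $\Phi$ denote the standard normal density and distribution function, $\xi\sim\mathcal N(0,1)$, and $0<\delta<\alpha<1$ are fixed.

### 3.1. Prediction-Powered Inference

Given $n$ labelled pairs $(X_i,Y_i)$ and $N$ unlabelled inputs $\widetilde X_j$, the usual estimators are

$$
\widehat m_\theta=\frac1N\sum_{j=1}^N\mathcal L'_\theta(\widetilde X_j,f(\widetilde X_j)),
$$

$$
\widehat\Delta_\theta=\frac1n\sum_{i=1}^n\Big(\mathcal L'_\theta(X_i,Y_i)-\widehat\lambda\,\mathcal L'_\theta(X_i,f(X_i))\Big)+(\widehat\lambda-1)\widehat m_\theta .
$$

PPI takes $\widehat\lambda=1$, while PPI++ estimates $\widehat\lambda$. Let $\widehat\sigma^f_\theta$ and $\widehat\sigma_\theta$ be the estimated standard errors of $\widehat m_\theta$ and $\widehat\Delta_\theta$. We use only the following property of these quantities.

**Assumption 3.1 (CLT).** At $\theta=\theta^\star$, as $\min(n,N)\to\infty$,

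$$
\frac{\widehat m_\theta-m_\theta}{\widehat\sigma^f_\theta}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\widehat\Delta_\theta-\Delta_\theta}{\widehat\sigma_\theta}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\widehat\sigma_\theta^2}{\operatorname{var}(\widehat\Delta_\theta)}\xrightarrow{p}1 .
$$

This is implied by Assumption 3.1 of Cortinovis & Caron (2025), which asks for almost sure convergence of the variance ratio.

### 3.2. Bayes-Optimal Confidence Regions

Let $\pi_0$ be either the standard Gaussian density or the horseshoe density (Carvalho et al., 2010):

$$
\pi_{\mathrm N}(\beta)=\phi(\beta),\qquad
\pi_{\mathrm{HS}}(\beta)=\int_0^\infty\frac1\nu\,\phi\Big(\frac\beta\nu\Big)\frac{2\,d\nu}{\pi(1+\nu^2)} .
$$

The marginal density $q(y)=\int\phi(y-\beta)\pi_0(\beta)\,d\beta$ is finite, positive and continuous.

Consider $W\sim\mathcal N(\beta,\sigma^2)$ with the rescaled prior $\sigma^{-1}\pi_0(\cdot/\sigma)$. The FAB region minimises prior expected volume among regions with coverage $1-\delta$. By Fubini's theorem, this expected volume is the integral over $\beta$ of the marginal probability of accepting $\beta$. The region is therefore obtained by inverting the Neyman–Pearson tests of $\mathcal N(\beta,\sigma^2)$ against the marginal density $\sigma^{-1}q(\cdot/\sigma)$.

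In the coordinates $b=\beta/\sigma$ and $z=(w-\beta)/\sigma$, the likelihood ratio and the acceptance region of this test are

$$
\Lambda_b(z)=\frac{q(b+z)}{\phi(z)},\qquad A(b)=\{z\mid \Lambda_b(z)\le k(b)\},
$$

where $k(b)$ is chosen so that $\Pr(\xi\in A(b))=1-\delta$. The FAB region is

$$
\mathcal R_\delta(w;\sigma)=\Big\{\beta \;\Big|\; \frac{w-\beta}{\sigma}\in A\Big(\frac\beta\sigma\Big)\Big\}. \tag{2}
$$

This is the construction in Section S1.2 of Cortinovis & Caron (2025), written in standard units.

## 4. Asymptotic Coverage of FAB-PPI

Let $\mathcal T_{\alpha-\delta}(\widehat m_\theta)=[\widehat m_\theta\pm\widehat\sigma^f_\theta\,\Phi^{-1}(1-(\alpha-\delta)/2)]$. With $+$ denoting the Minkowski sum, the FAB-PPI region is

$$
\mathcal C_\alpha=\big\{\theta\mid 0\in\mathcal R_\delta(\widehat\Delta_\theta;\widehat\sigma_\theta)+\mathcal T_{\alpha-\delta}(\widehat m_\theta)\big\}.
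$$

The following is Theorem 4.1 of Cortinovis & Caron (2025). We prove it in Section S2.

**Theorem 4.1 (Asymptotic coverage).** *Under Assumption 3.1, with either the Gaussian or the horseshoe prior,*

$$
\liminf_{\min(n,N)\to\infty}\Pr(\theta^\star\in\mathcal C_\alpha)\ge1-\alpha .
$$

Coverage depends only on the test of the true value, so we never study the shape of the confidence region. The map $\Phi$ sends $A(b)$ to a window $[a(b),a(b)+1-\delta]$ inside $[0,1]$, and it sends the studentised error to an asymptotically uniform variable. A uniform variable falls in any fixed window of this length with probability $1-\delta$. It is therefore enough that the position $a(b)$ converges, and the value of its limit is irrelevant.

To obtain this convergence, we do not solve for $a(b)$. We fix a trial window and compare $\Lambda_b$ at its two ends. By convexity, the true window is displaced towards the end where $\Lambda_b$ is smaller. Since the trial window does not move with $b$, pointwise limits suffice.

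## 5. Discussion and Extensions

The proof gives three extensions with little further work.

**Uniformity.** The argument never uses that the data distribution is the same for all $(n,N)$. Suppose that Assumption 3.1 holds along every sequence of distributions from a class $\mathcal P$. Applying the proof to a sequence that approaches the worst case gives

$$
\liminf_{\min(n,N)\to\infty}\ \inf_{\mathbb P\in\mathcal P}\ \Pr\nolimits_{\mathbb P}\big(\theta^\star(\mathbb P)\in\mathcal C_\alpha\big)\ge1-\alpha .
$$

This includes nonzero rectifiers of the same order as their standard error, a regime that fixed-distribution asymptotics miss.

**Other priors.** Let $\pi_0$ be any positive symmetric density for which there is $\kappa\in[0,\infty]$ with $q(y+h)/q(y)\to e^{-\kappa h}$ as $y\to\infty$, for all $h>0$. In the notation of Lemma S2.2, the limit at $b_0=\pm\infty$ is

$$
D(u)=(t_u-s_u)\Big(\frac{s_u+t_u}{2}\mp\kappa\Big).
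$$

It has the required sign pattern because $s_u+t_u$ increases strictly with $u$, so the theorem still holds. The horseshoe and the Gaussian are the extreme cases $\kappa=0$ and $\kappa=\infty$.

**Several dimensions.** The multivariate FAB-PPI region uses a product of $d$ univariate FAB regions, each at level $1-\delta/d$. If each coordinate satisfies Assumption 3.1, coverage follows from (S4) below and a union bound.

The original argument also describes the limiting shape of the regions. That information matters for efficiency, but it is not part of the coverage theorem and we do not derive it.

## S1. Additional Background Material: The Two Marginals

We need only the well-known tails of $q$. Under the Gaussian prior, $q$ is the $\mathcal N(0,2)$ density, so $q(y)\propto e^{-y^2/4}$.

Under the horseshoe, $q$ is a half-Cauchy mixture of $\mathcal N(0,1+\nu^2)$ densities. For $y>0$, the substitution $x=y\nu/\sqrt{1+\nu^2}$ gives

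$$
q(y)\propto\int_0^\infty e^{-\frac{y^2}{2(1+\nu^2)}}\frac{d\nu}{(1+\nu^2)^{3/2}}
=\frac{e^{-y^2/2}}{y}\int_0^y e^{x^2/2}\,dx .
$$

By l'Hôpital's rule, the last integral is asymptotic to $e^{y^2/2}/y$. Since $q$ is even, there is $C>0$ such that

$$
q(y)\sim Cy^{-2}\quad\text{as }|y|\to\infty. \tag{S1}
$$

## S2. Proofs

The compact intervals of standard normal probability $1-\delta$ are exactly the intervals $[s_u,t_u]$ with

$$
s_u=\Phi^{-1}(u),\qquad t_u=\Phi^{-1}(u+1-\delta),\qquad u\in(0,\delta).
$$

Both endpoints increase strictly with $u$. The first lemma locates $A(b)$ in this family.

**Lemma S2.1 (Two-point comparison).** *For each $b\in\mathbb R$, there is $a(b)\in(0,\delta)$ such that*

$$
A(b)=\{z\mid 0\le\Phi(z)-a(b)\le1-\delta\}. \tag{S2}
$$

*Moreover, for every $u\in(0,\delta)$, the difference $u-a(b)$ has the same sign as*

$$
D_b(u):=\log\frac{\Lambda_b(t_u)}{\Lambda_b(s_u)}=\frac{t_u^2-s_u^2}{2}+\log\frac{q(b+t_u)}{q(b+s_u)} . \tag{S3}
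$$

*Proof.* The likelihood ratio is a mixture of exponentials,

$$
\Lambda_b(z)=\int e^{zx-x^2/2}\,\pi_0(b+x)\,dx .
$$

Since $\pi_0>0$, it is strictly convex and tends to infinity as $|z|\to\infty$. It takes each value at most twice, so $\Lambda_b(\xi)$ has no atoms and $k(b)$ exists. The sublevel set $A(b)$ is then a compact interval of probability $1-\delta$, say $[s_{a(b)},t_{a(b)}]$, and $\Lambda_b$ equals $k(b)$ at both ends. This proves (S2).

By strict convexity, the slope of the chord of $\Lambda_b$ over $[s_u,t_u]$ increases strictly with $u$. This slope vanishes at $u=a(b)$ and has the sign of $D_b(u)$. $\square$

**Lemma S2.2 (Convergence of the window).** *Under either prior, $a$ extends to a continuous function from $[-\infty,\infty]$ to $[0,\delta]$.*

*Proof.* Let $b\to b_0\in[-\infty,\infty]$. We claim that $D_b$ converges pointwise on $(0,\delta)$ to an extended-real function $D$ that is negative to the left of some $a_0\in[0,\delta]$ and positive to its right.

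- If $b_0$ is finite, then $D=D_{b_0}$ by continuity of $q$. Take $a_0=a(b_0)$.
- If $b_0=\pm\infty$ and the prior is Gaussian, the last term of (S3) is $-(t_u-s_u)(2b+s_u+t_u)/4$, so $D\equiv\mp\infty$. Take $a_0=\delta$ at $+\infty$ and $a_0=0$ at $-\infty$.
- If $b_0=\pm\infty$ and the prior is the horseshoe, that term tends to zero by (S1). Thus $D(u)=(t_u^2-s_u^2)/2$ has the sign of $s_u+t_u$, which increases strictly and vanishes at $u=\delta/2$. Take $a_0=\delta/2$.

By Lemma S2.1, each fixed $u\in(0,a_0)$ eventually satisfies $u<a(b)$, and each fixed $u\in(a_0,\delta)$ eventually satisfies $u>a(b)$. Since $0<a(b)<\delta$, it follows that $a(b)\to a_0$. $\square$

We now prove Theorem 4.1, together with the exact limit for the rectifier. All quantities are evaluated at $\theta^\star$, which we drop from the notation.

**Theorem S2.3.** *Under Assumption 3.1, with either prior,*

$$
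\lim_{\min(n,N)\to\infty}\Pr\big(\Delta\in\mathcal R_\delta(\widehat\Delta;\widehat\sigma)\big)=1-\delta, \tag{S4}
$$

*and $\liminf_{\min(n,N)\to\infty}\Pr(\theta^\star\in\mathcal C_\alpha)\ge1-\alpha$.*

*Proof.* Put $Z=(\widehat\Delta-\Delta)/\widehat\sigma$. By (2) and (S2),

$$
\Delta\in\mathcal R_\delta(\widehat\Delta;\widehat\sigma)\iff 0\le\Phi(Z)-a(\Delta/\widehat\sigma)\le1-\delta .
$$

Any sequence of sample sizes with $\min(n,N)\to\infty$ has a subsequence along which the deterministic numbers $\Delta/\operatorname{var}(\widehat\Delta)^{1/2}$ converge to some $b_0\in[-\infty,\infty]$. It suffices to prove (S4) along such a subsequence.

There, Assumption 3.1 gives $\Delta/\widehat\sigma\to b_0$ in probability, so $a(\Delta/\widehat\sigma)\to a(b_0)$ in probability by Lemma S2.2. It also gives $\Phi(Z)\xrightarrow{d}U$, with $U$ uniform on $[0,1]$. Since $U$ has no atoms, Slutsky's lemma yields

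$$
\Pr\big(\Delta\in\mathcal R_\delta(\widehat\Delta;\widehat\sigma)\big)\to\Pr\big(a(b_0)\le U\le a(b_0)+1-\delta\big)=1-\delta ,
$$

where the equality uses $0\le a(b_0)\le\delta$. This proves (S4).

Finally, Assumption 3.1 gives $\Pr(m\notin\mathcal T_{\alpha-\delta}(\widehat m))\to\alpha-\delta$. If $\Delta\in\mathcal R_\delta(\widehat\Delta;\widehat\sigma)$ and $m\in\mathcal T_{\alpha-\delta}(\widehat m)$, then $\theta^\star\in\mathcal C_\alpha$ by (1). A union bound therefore gives

$$
\limsup_{\min(n,N)\to\infty}\Pr(\theta^\star\notin\mathcal C_\alpha)\le\delta+(\alpha-\delta)=\alpha. \qquad\square
$$
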